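# Neural graphical modelling from a single trajectory: identifiability and consistency guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A method that learns a graph by fitting a Neural Ordinary Differential Equation sees the vector field along one curve only. Its guarantees require that curve to determine the field on the whole state space, which fails for general analytic fields. We prove that it holds for neural ones. For any graph with self-loops, any depth, and almost all weights and initial states, one trajectory of a sigmoid or tanh system determines the vector field among all elementary vector fields. This class contains networks of every width and depth with tanh, sigmoid, arctan or softplus activations. With one hidden layer, the conclusion holds for every trajectory that has no constant coordinate, including periodic orbits. When a single process is recorded, its path determines the smallest deep system that generates it, together with the graph among its unobserved ancestors. As a consequence, penalized Neural ODEs recover the graph of a fully observed system from noisy, irregular samples in any fixed time window.

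## 1 Introduction

This paper asks whether one time series contains enough information to determine the graph of a non-linear dynamical system. We consider processes

$$\dot{\mathbf x}(t)=\mathbf f(\mathbf x(t)),\qquad \mathbf x(0)=\mathbf x_0\in\mathbb R^d, \tag{1}$$

whose graph $\mathcal G$ has an edge $k\to j$ exactly when $\partial_kf_j\not\equiv0$. Bellot, Branson and van der Schaar (2022) describe the mean of an observed process by (1), with $\mathbf f$ an analytic neural network. They estimate $\mathcal G$ by fitting the trajectory of a Neural ODE under an adaptive group lasso penalty.

Their consistency argument treats the minimizers of the population loss as the networks that have the true input-output map. In regression with covariates that have a density, this follows from analyticity. In a dynamical system it is a substantive claim, and it is sometimes false (Section 4.1). Three features make it hard to establish.

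- **The data lie on a curve.** Any field that vanishes on the trajectory can be added to $\mathbf f$ without changing the loss. The added field may create or remove edges.
- **Competing networks are unrestricted.** Their size, activations and weights are chosen after the trajectory is seen. They can approximate any smooth field with the wrong graph, so counting parameters does not exclude an exact fit.
- **Systems are sparse and partly observed.** Results for generic dense systems say nothing about a prescribed graph. Unobserved processes add the freedom of a non-linear change of coordinates.

**Contributions.** We show that one trajectory of a generic deep sigmoid system determines its vector field among all fields given by finite formulas in arithmetic operations, exponentials and logarithms (Theorem 1). No chaos, ergodicity, external input or knowledge of the architecture is needed. For one hidden layer we determine the exceptional trajectories exactly. On a strongly connected graph they are the equilibria.

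A second result treats unobserved processes. The minimal deep realization of the observed coordinates is unique up to relabelling, rescaling and shifting the latent ones (Theorem 2). Finally, we prove that the adaptive group lasso recovers the graph on a fixed horizon, with tuning that does not involve the unknown Łojasiewicz exponent of the loss (Theorem 3).

## 2 Related work

Identification from one trajectory is well understood for systems that are linear, or linear in their parameters (Stanhope et al., 2014; Qiu et al., 2022). Even there, sparsity can destroy it with positive probability (Casolo et al., 2025). Aliee et al. (2021) raise the issue for Neural ODEs. Sontag (2002) bounds the number of experiments needed to separate parameters that some experiment can separate. Boussard et al. (2026) extend the selection guarantees of Bellot et al. to stochastic delay equations.

For large function classes, Scholl et al. (2023) reduce the question to whether the trajectory is a set of uniqueness. The closest work to ours is that of Shumaylov et al. (2025). They show that uniqueness among continuous fields amounts to topological transitivity, and that a chaotic attractor of dimension above $d-1$ gives uniqueness among analytic fields. Our comparison class is smaller than the analytic class, though still universal for approximation, and our guarantees hold in every dynamical regime.

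The weights of a tanh network can be recovered from its full input-output map (Fefferman, 1994; Vlačić and Bölcskei, 2021), and Grohs and Trödler (2026) study stable sampling. Albertini and Sontag (1993) treat recurrent networks whose responses to all inputs are known. Here the system chooses its own inputs. Our comparison of poles in the proof of Theorem 2 borrows an idea from this literature.

Our main tools come from differential algebra (Ax, 1971; Rosenlicht, 1976). Prelle and Singer (1983) reduced elementary conserved quantities to a normal form. Singer (1992) related closed-form relations along one solution of a planar polynomial system to conserved quantities. Lemma 4 follows these ideas and the extension of derivations in Kirby (2010). Lemma 5 is a neural counterpart of the theorems of Jouanolou (1979) and Coutinho and Pereira (2006) on generic polynomial foliations, which do not cover the structured fields considered here. The passage from identifiability to selection consistency follows Dinh and Ho (2020).

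## 3 Graphical modelling from a single trajectory

As in Bellot et al. (2022), each process has its own feed-forward subnetwork. Write $\sigma(z)=e^z/(1+e^z)$.

**Definition 1** (Sigmoid system). *Subnetwork $j$ has a set of inputs $\mathrm{pa}(j)\subseteq\{1,\dots,d\}$ and a set $U_j$ of hidden units, arranged in fully connected layers. Unit $u$ outputs $h_u=\sigma(z_u)$, where*

$$z_u=b_u+w_u\cdot\mathbf x\ \ \text{in the first layer},\qquad z_u=b_u+\sum_v\beta_{uv}h_v\ \ \text{in later layers}.$$

*Here $w_{uk}=0$ for $k\notin\mathrm{pa}(j)$, and $v$ ranges over the preceding layer. The output is $f_j=c_j+\sum_ua_uh_u$, summed over the last layer. We put $U=\bigsqcup_jU_j$ and $N=|U|$.*

**Assumption 1** (Generic weights). *The true field is a sigmoid system with $j\in\mathrm{pa}(j)$ for all $j$. Each subnetwork has $M\ge1$ hidden layers, each with at least two units. The real numbers $w_{uk}$ (for $u\in U_j$ and $k\in\mathrm{pa}(j)$), $\beta_{uv}$, $a_u$ and $c_j$ are algebraically independent over $\mathbb Q$.*

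We call these numbers the weights. The last condition holds with probability one when they have a joint density. The biases $b_u$ are arbitrary. Tanh networks are included, since $\tanh z=2\sigma(2z)-1$ changes the weights by an invertible rational linear map. Under Assumption 1, the parents of $j$ in $\mathcal G$ are exactly $\mathrm{pa}(j)$ (Lemma 2).

### 3.1 Identifying trajectories

**Definition 2** (Elementary function). *A real-analytic function on $\mathbb R^d$ is elementary if, near each point, it is built from the coordinates and complex constants in finitely many steps. The allowed steps are sums, products, exponentials, and reciprocals and logarithms of non-vanishing functions. A vector field is elementary if its components are.*

This class is closed under composition and differentiation. It contains all finite networks with tanh, sigmoid, arctan, softplus, SiLU, sine, Gaussian or polynomial activations, in any mixture. Skip connections, multiplicative gates and softmax layers are allowed.

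**Definition 3** (Identifying trajectory). *A solution of (1) is identifying if the only elementary function that vanishes along it is zero.*

Solutions are analytic in $t$. Hence, if an elementary field $\mathbf g$ reproduces an identifying trajectory on any interval, then $\mathbf g=\mathbf f$ on $\mathbb R^d$, and the two fields have the same graph. Call a set of nodes *ancestral* if it contains the parents of its members.

**Theorem 1** (Identifiability from one trajectory). *Let Assumption 1 hold.*

*(a) For every depth $M$, the trajectory from Lebesgue-almost every $\mathbf x_0$ is identifying.*

*(b) If $M=1$, a trajectory is identifying if and only if none of its coordinates is constant. The constant coordinates of any trajectory form an ancestral set. In particular, if $\mathcal G$ is strongly connected, every trajectory other than an equilibrium is identifying.*

*Proof.* Appendix B contains the proofs of all three theorems.

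**Remark on interpretation.** Genericity is required of the true system only. The competitor may have any size and specially tuned weights. Since the whole field is determined, so are the responses to new initial states and to interventions that clamp a process.

**Remark on the proof.** Along a curve one can differentiate in only one direction. We construct $d$ formal derivations on functions of time that obey the same rules as the missing partial derivatives. Applying them to an identity $g(\mathbf x(t))=0$ shows that every partial derivative of $g$ vanishes on the curve.

The construction needs two facts. The system must have no elementary conserved quantity, and the units must satisfy no polynomial relation along the trajectory. We prove both by expanding around a limit in which the units saturate. The limit is algebraic, and the real trajectory need never approach it.

### 3.2 Unobserved processes

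Now suppose that only the coordinates in a non-empty set $O$ are recorded. A process with no directed path to $O$ has no effect on the data. We may therefore restrict to the ancestors of $O$, which preserves Assumption 1 and the identifying property.

**Theorem 2** (Uniqueness of the minimal realization). *Let Assumption 1 hold, let $\mathbf x$ be identifying, and let every node have a directed path to $O$. Let $\mathbf y$ solve $\dot{\mathbf y}=\mathbf g(\mathbf y)$ in $\mathbb R^{d'}$, with $\mathbf g$ elementary. Suppose that on some open interval each $x_o$, $o\in O$, equals a coordinate of $\mathbf y$.*

*(a) Then $d'\ge d$.*

*(b) If $d'=d$ and $\mathbf g$ is a sigmoid system, with arbitrary depths, widths and parameters, then $\mathbf g$ has at least $N$ hidden units.*

*(c) If in addition it has exactly $N$ hidden units, then*

$$\mathbf x(t)=A\mathbf y(t)+q,\qquad \mathbf f(Ay+q)=A\mathbf g(y)\quad\text{for all }y\in\mathbb R^d,$$

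*for a vector $q$ and an invertible matrix $A$ with one non-zero entry in each column. The pre-activations of the two systems agree up to order and sign. Their graphs are isomorphic, by an isomorphism that matches the observed processes.*

**Remark on interpretation.** The set $O$ may be a single node. On a strongly connected graph, one scalar signal then determines the entire system, including edges between processes that are never measured.

Local independence relations alone determine only an equivalence class of graphs (Mogensen and Hansen, 2020). An unrestricted vector field cannot be identified from partial observations at all (Loman et al., 2026). The additional information here comes from the functional form.

### 3.3 Consistency of Neural Graphical Modelling

We return to full observation and fix any horizon $T>0$.

**Assumption 2** (Observation process). *The times $t_1,\dots,t_n$ are independent draws from a law $\mu$ on $[0,T]$ with infinite support. The observations are*

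$$Y_i=\mathbf x(t_i)+\mathbf e_i+\mathbf r_i .$$

*Given the times, $(\mathbf e_1,\dots,\mathbf e_n)$ has mean zero and a covariance matrix of operator norm at most $s_n$. Moreover $\max_i\|\mathbf r_i\|=O_P(\varrho_n)$, and*

$$\epsilon_n:=\sqrt{(1+s_n)/n}+\varrho_n\to0 .$$

This covers the correlated Gaussian observations of Bellot et al. (2022) when their effective sample size diverges. It also covers the diffusion $dX=\mathbf f(X)\,dt+\varrho_n\,dW$ with $X(0)=\mathbf x_0$, by Grönwall's inequality.

The fitted field $\mathbf f_\theta$ consists of $d$ subnetworks, each reading all $d$ processes. Its architecture is arbitrary but fixed, and its activations are elementary and globally Lipschitz. The parameter $\theta$ includes the initial state and ranges over a compact cube $\Theta$ centred at zero. We assume that some $\theta\in\Theta$ represents $(\mathbf f,\mathbf x_0)$. Over-parameterization is allowed.

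Let $\mathbf x_\theta$ be the trajectory of $\mathbf f_\theta$, and let $N_{jk}(\theta)$ be the Euclidean norm of the first-layer weights from $x_k$ in subnetwork $j$. With $\mathcal R_n(\theta)=\frac1n\sum_i\|Y_i-\mathbf x_\theta(t_i)\|^2$, define

$$\hat\theta\in\arg\min_\Theta\Big\{\mathcal R_n+\lambda_{\rm GL}\sum_{j,k}N_{jk}\Big\},\qquad 
\tilde\theta\in\arg\min_\Theta\Big\{\mathcal R_n+\lambda_{\rm AGL}\sum_{j,k}\frac{N_{jk}}{N_{jk}(\hat\theta)^\gamma}\Big\}.$$

A zero denominator constrains the corresponding group to be zero. The estimated graph $\tilde{\mathcal G}$ contains $k\to j$ when $N_{jk}(\tilde\theta)\neq0$.

**Theorem 3** (Consistency on a fixed horizon). *Let Assumptions 1 and 2 hold, and let $\mathbf x$ be identifying. Take any $\gamma>0$, $\lambda_{\rm GL}=\epsilon_n^{1/2}$ and $\lambda_{\rm AGL}=1/\log(1/\epsilon_n)$. Then $P(\tilde{\mathcal G}=\mathcal G)\to1$. Moreover, $\mathbf f_{\tilde\theta}\to\mathbf f$ in probability, uniformly on every compact subset of $\mathbb R^d$.*

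## 4 Examples

Three examples show the role of the hypotheses.

### 4.1 Special weights

Consider $\dot x_1=\dot x_2=\sigma(x_1+x_2)$, whose graph is complete. For any initial state, put $\delta=x_2(0)-x_1(0)$. The same trajectory solves

$$\dot x_1=\sigma(2x_1+\delta),\qquad \dot x_2=\sigma(2x_2-\delta),$$

which has no edge between the two processes. Noisy observations of the mean trajectory cannot separate these graphs. Analyticity alone is therefore insufficient for consistency.

### 4.2 One unit per process

Let $\dot x_j=c_j+a_j\sigma(w_jx_j)$ for $j=1,2$, with any positive weights. The elementary functions

$$\tau_j(x)=\frac{x}{c_j}-\frac{a_j}{w_jc_j(c_j+a_j)}\log\big(c_j+(c_j+a_j)e^{w_jx}\big)$$

satisfy $\frac{d}{dt}\tau_j(x_j(t))=1$. Hence $\tau_1(x_1)-\tau_2(x_2)$ is conserved, and no trajectory is identifying. The width bound in Assumption 1 cannot be lowered.

### 4.3 Limit cycles

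Sigmoid networks with one hidden layer are $C^1$-dense on compact sets (Hornik, 1991), and hyperbolic limit cycles survive small perturbations. There are thus planar systems that satisfy Assumption 1 and have a limit cycle.

Such a cycle is a compact analytic submanifold, so a non-zero analytic function on $\mathbb R^2$ vanishes on it (Cartan, 1957). It does not determine $\mathbf f$ among analytic fields. By Theorem 1(b), it does determine $\mathbf f$ among elementary fields.

## 5 Discussion

We have shown that one trajectory determines a generic neural vector field and its graph, against competitors of any finite size. This supplies the identifiability step on which trajectory-fitting methods for structure learning rely. Some limitations remain.

- **Exceptional trajectories.** For $M\ge2$ we prove that the exceptional initial states form a null set, but we do not classify them. In particular, we do not decide whether the limit cycles of a deep system are identifying.
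- **The true activation.** Competitors may use any elementary activation, while the true system must use sigmoid or tanh. Other true activations would need analogues of Lemmas 2, 3, 5 and 6.
- **Conditioning and computation.** Theorem 3 concerns global minimizers and gives no sample size. Short windows may be very poorly conditioned.
- **Dynamical noise.** On a fixed horizon, the diffusion coefficient must tend to zero. At a fixed noise level, Girsanov's theorem makes the path laws for different bounded drifts equivalent, so no estimator is consistent.

# Appendix

The appendix has two parts.

- Section A states the external results that we use and proves a lemma on algebraic series.
- Section B contains the proofs.
  - Sections B.1 and B.2 study the hidden units and rule out conserved quantities.
  - Sections B.3 and B.4 prove Theorem 1.
  - Sections B.5 and B.6 prove Theorems 2 and 3.

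## A Tools

Derivations are $\mathbb C$-linear and extend uniquely to algebraic extensions. Transcendence degrees are over $\mathbb C$, and a bar denotes algebraic closure.

For a field $F\supseteq\mathbb C$, the derivations of $F$ are the linear functionals on the space $\Omega_{F/\mathbb C}$ of Kähler differentials. A *Liouville form over $F$* is an element

$$\alpha=dr_0+\sum_{i=1}^s\gamma_i\frac{dr_i}{r_i},\qquad r_0\in F,\quad r_i\in F^\times,\quad \gamma_i\in\mathbb C .$$

Its value at a derivation $\delta$ is $\alpha(\delta)=\delta r_0+\sum_i\gamma_i\,\delta r_i/r_i$. Passing to a $\mathbb Z$-basis of the group generated by the $\gamma_i$, we can always make them linearly independent over $\mathbb Q$.

**Fact 1** (Ax, 1971, Theorem 3). Let $\Delta$ be a family of derivations of $F$ with common kernel $\mathbb C$. Let $r_1,\dots,r_n\in F$ be $\mathbb Q$-linearly independent modulo $\mathbb C$, and let $s_i\in F^\times$ satisfy $\delta s_i=s_i\,\delta r_i$ for all $\delta\in\Delta$. Then
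$$\operatorname{trdeg}\mathbb C(r,s)\ge n+\operatorname{rank}(\delta r_i)_{\delta,i}.$$

**Fact 2** (Rosenlicht, 1976, Proposition 4). Let $\mathbb C\subseteq F_0\subseteq F$. If a Liouville form with $\mathbb Q$-independent $\gamma_i$ vanishes in $\Omega_{F/F_0}$, then $r_0,\dots,r_s$ are algebraic over $F_0$.

**Fact 3** (Rado, 1942). Let $A_1,\dots,A_s$ be finite families in $F$, and let $n_i\ge0$ be integers. Suppose that $\operatorname{trdeg}\mathbb C(A_i:i\in I)\ge\sum_{i\in I}n_i$ for every $I$. Then one can choose $n_i$ members of each $A_i$ so that all the chosen elements are algebraically independent.

**Fact 4** (Łojasiewicz inequality; Bierstone and Milman, 1988, Section 6). Let $\mathcal R\ge0$ be analytic near a compact cube $\Theta$, with non-empty zero set $\Theta^\star$ in $\Theta$. Then $\operatorname{dist}(\cdot,\Theta^\star)^\nu\le C\,\mathcal R$ on $\Theta$ for some $C,\nu>0$.

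**Hahn series.** Let $B$ be a finite set, and let $\kappa\supseteq\mathbb C$ be algebraically closed. Order $\mathbb Q^B$ by a linear functional with positive, $\mathbb Q$-independent coefficients. The formal sums $\sum_mp_mE^m$, with $p_m\in\kappa$ and well-ordered support in $\mathbb Q^B$, form an algebraically closed field $\kappa((E_B))$ (Mac Lane, 1939). It contains the power series ring $\kappa[[E_B]]$, and every algebraic extension of $\kappa(E_B)$ embeds in it.

The *order* of a series is its least exponent, with $\operatorname{ord}0=\infty$. The order of a vector is the least order of its entries. We write $o(1)$ for a quantity of positive order.

The derivations $\vartheta_vE^m=m_vE^m$, and all derivations of $\kappa$, act term by term and never lower the order. By uniqueness of extensions, they are compatible with the embeddings above. We write $h_v=E_v/(1+E_v)$.

**Lemma 1** (Algebraic series).

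*(i) Setting a variable to zero in an algebraic power series gives an algebraic power series.*

*(ii) Let $a=(a_1,\dots,a_s)$ be complex numbers that are algebraically independent over a subfield $F_0\subset\mathbb C$. If $\varphi\in F_0[a][[E_B]]$ is algebraic over $\mathbb C(E_B)$, then so is the coefficient in $\varphi$ of each monomial in $a$.*

*(iii) Let $D_0=\sum_{u\in B}\lambda_u\vartheta_u$ with $\lambda_u\in\mathbb C$, and let $\lambda_v\ne0$. Let $A$ be a complex matrix and $\phi$ a non-zero vector over $\mathbb C(E_{B\setminus v})$. Then $D_0\eta-A\eta=\phi\,h_v$ has no solution that is algebraic over $\mathbb C(E_B)$.*

*Proof.* For (i), divide an annihilating polynomial by the largest power of the variable that divides it, and then set the variable to zero.

For (ii), the coefficients of an annihilating polynomial solve a linear system over $F_0(a)$, so they may be taken in $F_0[a]$. Thus $\varphi$ is an algebraic power series in the indeterminates $(a,E_B)$. Now differentiate in $a$ and apply (i).

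For (iii), expand $\eta$ as a Puiseux series in $\tau=1+E_v$ over $\overline{\mathbb C(E_{B\setminus v})}$. We have $\vartheta_v=(\tau-1)\partial_\tau$, and the right side has $\tau$-order exactly $-1$. If $\eta$ has $\tau$-order $s<0$, the left side has order $s-1<-1$. If $\eta$ has $\tau$-order at least zero, the left side has order greater than $-1$. ∎

Parts (ii) and (iii) will be used together, in the manner of the classical Poincaré–Melnikov method: a term in a perturbation expansion would have to contain a logarithm.

## B Proofs

Assumption 1 is in force throughout. Put $E_u=e^{z_u}$. Let $U^1$ be the set of first-layer units, and let $U^1_j=U^1\cap U_j$.

For a set $S$ of nodes and any choice of units $u(j)\in U^1_j$,

$$Q_S=(w_{u(j),k})_{j,k\in S}\quad\text{is invertible}. \tag{2}$$

Indeed, the self-loops make its determinant a non-zero polynomial in the weights. In particular, the vectors $w_v$ span $\mathbb R^d$. They are also linearly independent over $\mathbb Q$.

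### B.1 The field generated by the units

**Lemma 2** (Independence of the units). *The functions $x_1,\dots,x_d$ and $E_u$, $u\in U$, on $\mathbb R^d$ are algebraically independent over $\mathbb C$. For each $j$, the functions $1$ and $\partial_{b_u}f_j$, $u\in U_j$, are linearly independent. Moreover, $\partial_kf_j\not\equiv0$ for $k\in\mathrm{pa}(j)$.*

*Proof.* Suppose that the first claim holds for the layers below $l$. The pre-activations in layers up to $l$ are affine in $\mathbf x$ and in the outputs of layers below $l$. Their coefficient vectors are $\mathbb Q$-independent, so these pre-activations are $\mathbb Q$-independent modulo constants. Their Jacobian has rank $d$. Fact 1, applied with $\partial_1,\dots,\partial_d$, gives the claim up to layer $l$.

By the chain rule, $\partial_{b_u}f_j=h_u(1-h_u)P_u$, where $P_u$ is a non-zero polynomial in the outputs of higher layers. Given a non-trivial linear relation, take a unit $u$ in the lowest layer that occurs. The variable $h_u$ appears only in the term of $u$, which is a contradiction.

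The last claim follows from $\partial_kf_j=\sum_{v\in U^1_j}w_{vk}\,\partial_{b_v}f_j$. ∎

Let $K=\mathbb C(E_u:u\in U)$. This field contains the $f_j$. It is stable under each $\partial_k$, and hence under $D=\sum_kf_k\partial_k$.

### B.2 Absence of conserved quantities

**Lemma 3.** *If $\alpha$ is a Liouville form over $\bar K$ and $\alpha(D)=0$, then $\alpha(\partial_k)=0$ for every $k$.*

*Proof.* Let $\kappa=\overline{\mathbb C(E_u:u\notin U^1)}$, so that $\kappa=\mathbb C$ when $M=1$. Embed $\bar K$ in $\kappa((E_{U^1}))$. The chain rule gives

$$\partial_k=\sum_{v\in U^1}w_{vk}\big(\vartheta_v+h_v(1-h_v)\,\delta_v\big),$$

where $\delta_v$ is the derivation of $\kappa$ that differentiates the higher layers with respect to $h_v$. In particular, $\partial_kp=o(1)$ for $p\in\kappa$.

We have $\mathbf f=f^0+o(1)$. Here $f^0=c$ if $M=1$, and $f^0=\mathbf f\in\kappa^d$ if $M\ge2$. Put $\lambda_v=w_v\cdot f^0$. Then $m\cdot\lambda\ne0$ for every non-zero $m\in\mathbb Q^{U^1}$. For $M=1$ this follows from Assumption 1. For $M\ge2$ it follows from the linear independence of $f_1,\dots,f_d$ over $\mathbb C$. Consequently,

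$$\operatorname{ord}D\varphi=\operatorname{ord}\varphi\qquad\text{whenever }\operatorname{ord}\varphi\ne0 . \tag{3}$$

For $i\ge1$, write $r_i=p_iE^{m_i}(1+\varepsilon_i)$ with $p_i\in\kappa^\times$ and $\varepsilon_i=o(1)$. Let $p_0$ be the coefficient of $E^0$ in $r_0$. Define

$$H=r_0-p_0+\sum_i\gamma_i\log(1+\varepsilon_i),\qquad \ell=\sum_{i,v}\gamma_im_{iv}w_v\in\mathbb C^d .$$

The series $H$ has no constant term, and

$$q_k:=\alpha(\partial_k)=\ell_k+\partial_kH+o(1).$$

The last term comes from differentiating the $p_i$, and it is zero if $M=1$. Since $\sum_kf_kq_k=0$, we obtain $DH=-\ell\cdot\mathbf f+o(1)$. By (3), $H$ cannot have negative order. Therefore $H=o(1)$ and $\ell\cdot f^0=0$.

*Case $M\ge2$.* The entries of $f^0$ are linearly independent over $\mathbb C$. Hence $\ell=0$ and $q=o(1)$. The derivations $\partial_k$ commute, so $\partial_jq_k=\partial_kq_j$. Differentiating $\sum_jf_jq_j=0$ gives

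$$Dq_k=-\sum_j(\partial_kf_j)\,q_j .$$

If $q\ne0$, choose $k$ for which $q_k$ has least order. The left side has that order, by (3). The right side has larger order, because $\partial_kf_j=o(1)$. So $q=0$.

*Case $M=1$.* Write $D=D_0+\sum_k(f_k-c_k)\partial_k$, where $D_0=\sum_v\lambda_v\vartheta_v$. The second term raises the total degree. There is therefore a unique power series $\eta_j$ without constant term such that $D\eta_j=f_j-c_j$. Its coefficients lie in $\mathbb Q(w,c)[a]$.

Since $D(H+\ell\cdot\eta)=0$, equation (3) gives $H=-\ell\cdot\eta$. It thus suffices to show that $\ell=0$.

Suppose that $\ell_j\neq0$, and choose distinct $u,v\in U_j$. The series $\vartheta_uH$ differs from $\alpha(\vartheta_u)\in\bar K$ by a constant, so it is algebraic. Set all variables except $E_u$ and $E_v$ to zero. Then $\eta_k$ becomes zero for $k\ne j$, and $\vartheta_u\eta_j$ becomes an algebraic series by Lemma 1(i). The restricted series $\eta_j$ satisfies

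$$\big(D_0+(a_uh_u+a_vh_v)\,\partial_j\big)\eta_j=a_uh_u+a_vh_v .$$

Let $\eta^u,\eta^v,\eta^{uv}$ be its coefficients of $a_u,a_v,a_ua_v$. The series $\eta^u$ depends only on $E_u$ and satisfies $\lambda_u\vartheta_u\eta^u=h_u$. Thus $\partial_j\eta^u=(w_{uj}/\lambda_u)h_u$, and likewise for $v$. Taking the coefficient of $a_ua_v$ and applying $\vartheta_u$ gives

$$D_0(\vartheta_u\eta^{uv})=-\Big(\frac{w_{uj}}{\lambda_u}+\frac{w_{vj}}{\lambda_v}\Big)h_u(1-h_u)\,h_v .$$

The constant factor is non-zero by Assumption 1. The series $\vartheta_u\eta^{uv}$ is algebraic by Lemma 1(ii), which contradicts Lemma 1(iii). ∎

### B.3 Proof of Theorem 1(a)

Let $\mathcal P$ be an algebraic closure of the field of meromorphic germs at $t=0$. We also write $D$ for $d/dt$ on $\mathcal P$. Its kernel is $\mathbb C$.

**Lemma 4** (Partial derivatives along a curve). *Suppose that the germs $E_u(\mathbf x(t))$, $u\in U$, are algebraically independent over $\mathbb C$. Then there are derivations $\xi_1,\dots,\xi_d$ of $\mathcal P$ such that $\xi_kx_j=\delta_{jk}$, and $\xi_ke^r=e^r\xi_kr$ for every holomorphic germ $r$. Moreover, the trajectory is identifying.*

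*Proof.* Restriction to the trajectory embeds $(\bar K,D)$ in $(\mathcal P,D)$. Let $\Omega_0\subseteq\Omega_{\mathcal P/\mathbb C}$ be the $\mathcal P$-span of $d\bar K$. It has basis $(dE_u)$, and the quotient by it is $\Omega_{\mathcal P/\bar K}$. Each $\partial_k$ defines a linear functional on $\Omega_0$.

Let $\mathcal A$ be the $\mathbb C$-vector space of Liouville forms over $\mathcal P$ that vanish at $D$. By Fact 2, every element of $\mathcal A\cap\Omega_0$ is a Liouville form over $\bar K$. By Lemma 3, each $\partial_k$ vanishes on $\mathcal A\cap\Omega_0$.

Choose a $\mathbb C$-basis $(\alpha_i)$ of a complement of $\mathcal A\cap\Omega_0$ in $\mathcal A$. We claim that the $\alpha_i$ are $\mathcal P$-independent modulo $\Omega_0$.

The Lie derivative $\mathcal L(p\,dr)=Dp\,dr+p\,d(Dr)$ preserves $\Omega_0$, and $\mathcal L\alpha=d(\alpha(D))=0$ for $\alpha\in\mathcal A$. Take a shortest relation $\sum_ip_i\alpha_i\in\Omega_0$, normalized so that one coefficient is $1$. Applying $\mathcal L$ gives the shorter relation $\sum_i(Dp_i)\alpha_i\in\Omega_0$. So all the $p_i$ lie in $\mathbb C$, contrary to the choice of the $\alpha_i$. This proves the claim.

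Each $\partial_k$ therefore extends to a functional $\xi_k$ on $\Omega_{\mathcal P/\mathbb C}$ that vanishes on $\mathcal A$. Since $dr-de^r/e^r\in\mathcal A$, the derivation $\xi_k$ satisfies the exponential rule. For $v\in U^1$ this gives $w_v\cdot\xi_k\mathbf x=\xi_kE_v/E_v=w_{vk}$. The $w_v$ span $\mathbb R^d$, so $\xi_kx_j=\delta_{jk}$.

The exponential rule also gives the rule for logarithms. Let $g$ be elementary and let $\mathbf y$ be any real-analytic curve. By induction on a formula for $g$,

$$\xi_k\big(g(\mathbf y(t))\big)=\sum_i(\partial_ig)(\mathbf y(t))\;\xi_ky_i . \tag{4}$$

If $g(\mathbf x(t))=0$, then (4) gives $(\partial_kg)(\mathbf x(t))=0$ for all $k$. Repeating this shows that all derivatives of $g$ vanish at $\mathbf x_0$. Hence $g=0$. ∎

*Proof of Theorem 1(a).* Lemma 3, applied to exact forms, shows that the kernel of $D$ on $K$ is $\mathbb C$. The Wronskian with respect to $D$ of any finite set of distinct monomials in the $E_u$ is therefore non-zero. It is an analytic function on $\mathbb R^d$, so its zero set is null.

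There are countably many such Wronskians. If $\mathbf x_0$ lies outside all their zero sets, the monomials remain linearly independent along the trajectory, and Lemma 4 applies. ∎

### B.4 Proof of Theorem 1(b)

**Lemma 5.** *Let $M=1$, and suppose that no coordinate of $\mathbf x(t)$ is constant. Then the germs $E_u(\mathbf x(t))$ are algebraically independent over $\mathbb C$.*

*Proof.* In this proof all functions are restricted to the trajectory. For a set $J$ of nodes, write $U_J=\bigcup_{j\in J}U_j$.

**Step 1: there are few relations.** We show that every non-empty ancestral set $J$ satisfies

$$\operatorname{trdeg}\mathbb C(E_u:u\in U_J)\ge|U_J|-|J|+1 . \tag{5}$$

The subsystem on $J$ satisfies the same hypotheses, so we may take $J$ to be the set of all nodes. Define

$$X=\{\ell\in\mathbb R^d:\ell\cdot\mathbf x(t)\text{ is constant}\},\qquad \Lambda=\Big\{m\in\mathbb Q^U:\sum_um_uw_u\in X\Big\}.$$

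A reduced echelon basis of $\Lambda$ has a set $I$ of $\dim\Lambda$ pivots. It gives vectors $\ell_u=w_u-\sum_{v\notin I}m_{uv}w_v\in X$ for $u\in I$.

Suppose that some $\ell_u$, with $u\in U_j$, lies in the real span $X'$ of the others. The space $X'$ is cut out by linear equations over the field $F_u$ generated by the weights other than $w_u$. Each such equation $\zeta$ gives $\zeta\cdot w_u\in F_u$, which forces $\zeta_j=0$. So the $j$-th coordinate vector lies in $X'\subseteq X$, and $x_j$ is constant. This contradiction shows that $\dim_{\mathbb Q}\Lambda\le\dim X$.

Fact 1 gives $\operatorname{trdeg}\mathbb C(\mathbf x,E)\ge N-\dim\Lambda+1$. Since $\operatorname{trdeg}\mathbb C(\mathbf x)\le d-\dim X$, inequality (5) follows.

**Step 2: expansion at saturation.** A *source component* is a strongly connected component with no incoming edge. Unions of source components are ancestral. By (5) and Fact 3, there is a transcendence basis $(E_v)_{v\in B}$ of $\mathbb C(E)$ whose complement $Z=U\setminus B$ satisfies

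$$|Z\cap U_C|\le|C|\qquad\text{for every source component }C. \tag{6}$$

Suppose for a contradiction that $Z\neq\emptyset$. Embed $\mathbb C(E)$ in $\mathbb C((E_B))$, where $D=\sum_{v\in B}(w_v\cdot\mathbf f)\vartheta_v$.

For $u\in Z$, put $m_u=\operatorname{ord}E_u$ and $\ell_u=w_u-\sum_{v\in B}m_{uv}w_v$. We have $DE_u/E_u=w_u\cdot\mathbf f$ and $\vartheta_vE_u/E_u=m_{uv}+o(1)$. Therefore

$$\operatorname{ord}(\ell_u\cdot\mathbf f)>\operatorname{ord}\mathbf f\qquad(u\in Z). \tag{7}$$

Let $S$ be the set of nodes $j$ that have a unit $u(j)\in Z\cap U_j$ with $m_{u(j)}=0$, and fix these units. For $j\notin S$, every $h_u$ with $u\in U_j$ equals $0$ or $1$ up to $o(1)$. So $f_j$ has order zero for $j\notin S$.

If $\mathbf f$ had negative order, its leading coefficient would be supported on $S$. By (7) it would lie in the kernel of $Q_S$, contrary to (2). Hence

$$\mathbf f=f^0+o(1),\qquad \ell_u\cdot f^0=0\quad(u\in Z). \tag{8}$$

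For $j\notin S$, the number $f_j^0$ is $c_j$ plus a sum of some $a_u$ with $u\in Z$, so it is non-zero. The equations $w_{u(j)}\cdot f^0=0$ then determine $f^0_S$. Thus $f^0$ has entries in the field

$$F_0=\mathbb Q\big(c,\ a_Z,\ w_{u(j)}:j\in S\big).$$

For $v\in B$ put $\lambda_v=w_v\cdot f^0$, and let $D_0=\sum_{v\in B}\lambda_v\vartheta_v$. For $m\in\mathbb Q^B$, the number $m\cdot\lambda$ is an $F_0$-linear form in the weights $w_B$. It is therefore zero or transcendental over $F_0$, and it is never an eigenvalue of an invertible matrix over $F_0$. For every such matrix $A$ and every vector $\varphi$ of series, it follows that

$$\operatorname{ord}(D_0\varphi-A\varphi)=\operatorname{ord}\varphi . \tag{9}$$

**Step 3: the set $Z$ consists of the units $u(j)$.** First suppose that a source component $C$ is contained in $S$. By (6), $Z\cap U_C=\{u(j):j\in C\}$. By (8), $Q_Cf_C^0=0$, so $f^0_C=0$.

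For $j\in C$ it follows that $h_{u(j)}=h_j^0+o(1)$, with $h_j^0=-c_j/a_{u(j)}\notin\{0,1\}$. All other units of $C$ have output $o(1)$. Differentiating $f_j$ gives

$$D\mathbf f_C=(A+o(1))\,\mathbf f_C,\qquad A=\operatorname{diag}\big(a_{u(j)}h_j^0(1-h_j^0)\big)\,Q_C .$$

Since $D-D_0$ raises the order, (9) forces $\mathbf f_C=0$. This is impossible, because no coordinate is constant.

So every source component meets the complement of $S$. Each $j\in S$ is therefore the end of a simple path $k_0\to\dots\to k_s=j$, with $k_0\notin S$ and all later nodes in $S$.

The number $f_j^0$ is a rational function of the weights $w_{u(\cdot)}$, with denominator $\det Q_S$. Specialize these vectors to $w_{u(k_i)}=e_{k_i}-e_{k_{i-1}}$ along the path and to $w_{u(k)}=e_k$ elsewhere, where $e_k$ is a coordinate vector. The denominator becomes $1$ and the value becomes $f^0_{k_0}\ne0$. The rational function is thus non-zero, and Assumption 1 gives $f_j^0\ne0$.

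All entries of $f^0$ are therefore non-zero. Suppose that some $u\in Z\cap U_j$ is not one of the chosen units. Then $\ell_u\cdot f^0=0$ expresses $w_{uj}$ rationally in the other weights, contrary to Assumption 1. Hence $Z=\{u(j):j\in S\}$, and $S\ne\emptyset$.

**Step 4: the remaining relations are impossible.** The vector $f^0$ now depends only on $w_Z$ and on the $c_k$ with $k\notin S$. So $h_j^0=(f_j^0-c_j)/a_{u(j)}\notin\{0,1\}$ for $j\in S$. Write $h_{u(j)}=h_j^0+\varphi_j$. Then $\varphi=o(1)$, and $\varphi$ is algebraic over $\mathbb C(E_B)$. We have

$$f_k-f_k^0=a_{u(k)}\varphi_k+\sum_{v\in B\cap U_k}a_vh_v,$$

where the first term is absent for $k\notin S$. We also have

$$D\varphi_j=(h_j^0+\varphi_j)(1-h_j^0-\varphi_j)\;w_{u(j)}\cdot(\mathbf f-f^0).$$

Substituting $D=D_0+\sum_{v\in B}\big(w_v\cdot(\mathbf f-f^0)\big)\vartheta_v$ gives

$$D_0\varphi-A\varphi=\sum_{v\in B}\phi_v\,a_vh_v+\Psi , \tag{10}$$

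where

$$A_{jk}=h_j^0(1-h_j^0)\,w_{u(j),k}\,a_{u(k)},\qquad (\phi_v)_j=h_j^0(1-h_j^0)\,w_{u(j),k}\quad\text{for }v\in U_k .$$

The matrix $A$ is invertible over $F_0$. The remainder $\Psi$ is a polynomial in the quantities $\varphi_j$, $\vartheta_v\varphi_j$ and $a_vh_v$. All its terms have degree at least two, and its coefficients lie in $F_1=F_0(w_B)$.

Equation (10) has at most one solution of positive order. Indeed, for two distinct such solutions, the difference of the right sides has larger order than the difference of the solutions, which contradicts (9).

Solving (10) degree by degree produces a solution in $F_1[a_B][[E_B]]$ that has no constant term and vanishes at $a_B=0$. This solution must be $\varphi$. By Lemma 1(ii), its coefficient $\eta$ of the monomial $a_v$ is algebraic. By (10),

$$D_0\eta-A\eta=\phi_vh_v .$$

Choose $j\in S$ and $v\in U_j\setminus\{u(j)\}$. Then $v\in B$, $\phi_v\ne0$ and $\lambda_v\ne0$. This contradicts Lemma 1(iii), so $Z=\emptyset$. ∎

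*Proof of Theorem 1(b).* If no coordinate is constant, Lemmas 4 and 5 show that the trajectory is identifying. If $x_j$ is constant, the elementary function $x_j-x_j(0)$ vanishes along the trajectory.

Let $J$ be the set of constant coordinates, and suppose that some $j\in J$ has a parent outside $J$. Absorb $\mathbf x_J$ into the biases. The system on the remaining nodes satisfies Assumption 1, and its trajectory is identifying by the first part.

The function $f_j$ vanishes along that trajectory, so it vanishes identically in the remaining coordinates. But the restrictions of the $w_u$, $u\in U_j$, to those coordinates are $\mathbb Q$-independent. The corresponding $h_u$ are therefore algebraically independent, which is a contradiction. ∎

### B.5 Proof of Theorem 2

**Lemma 6** (Observability). *If every node has a directed path to $O$, then $K$ is algebraic over $K_O=\mathbb C(D^nf_o:o\in O,\ n\ge0)$.*

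*Proof.* When written in the variables $E_u$, the field $\mathbf f$ and the commuting derivations $\partial_k$ and $\partial_{b_u}$ of $K$ do not involve the biases. We may therefore choose the biases freely.

Let $f^0\in\mathbb R^d$ be the output when all first-layer outputs are zero. Choose the biases so that the numbers $w_v\cdot f^0$, $v\in U^1$, are $\mathbb Q$-independent. For $M=1$ this is automatic. For $M\ge2$ it is possible because $f^0$ covers an open set as the last-layer biases vary.

Expand the higher units as power series in the variables $E_v$, $v\in U^1$. By Lemma 2 and analytic continuation, this embeds $K$ in the fraction field of $\mathbb C[[E_{U^1}]]$, where $D=\sum_v(w_v\cdot\mathbf f)\vartheta_v$.

Adjoin an indeterminate $t$ with $Dt=1$. Let $R=\mathbb C[[E_{U^1}]][t]$, with fraction field $F$. Property (3) holds in $\mathbb C((E_{U^1}))$. That field thus has constants $\mathbb C$ and contains no solution of $D\varphi=1$. Adjoining such a solution creates no new constants, so the kernel of $D$ on $F$ is $\mathbb C$.

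The matrix $J=(\partial_kf_j)_{j,k}$ has no constant term. For each $u\in U$ we can therefore solve

$$D\zeta^u=J\zeta^u+\partial_{b_u}\mathbf f$$

in $R^d$, as follows. Put $\zeta^u=t\zeta'+\zeta''$. Solve $D\zeta'=J\zeta'$ degree by degree, with the same constant term as $\partial_{b_u}\mathbf f$. Then solve $D\zeta''=J\zeta''+\partial_{b_u}\mathbf f-\zeta'$ with zero constant term.

The derivation $X_u=\partial_{b_u}+\sum_k\zeta^u_k\partial_k$ from $K$ to $F$ commutes with $D$, because

$$X_uD-DX_u=\sum_k\big(\partial_{b_u}\mathbf f+J\zeta^u-D\zeta^u\big)_k\,\partial_k=0 .$$

Hence $X_uD^nf_o=D^{n+1}\zeta^u_o$.

Suppose that $\operatorname{trdeg}K_O<N$. Then the $N$ derivations $X_u$ are $F$-dependent on $K_O$. So some non-zero $\gamma\in F^U$ satisfies $\sum_u\gamma_uD^{n+1}\zeta_o^u=0$ for all $n\ge0$ and $o\in O$. The space of such $\gamma$ is stable under $D$. An element of minimal support, normalized to have an entry equal to $1$, therefore lies in $\mathbb C^U$. Fix such an element.

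Write $\sum_u\gamma_u\zeta^u=t\pi+\chi$, where $\pi\in\mathbb C^d$ and $\chi$ vanishes at $E=0$. For $o\in O$, the $o$-th entry of this vector is constant, so $\chi_o=0$. Moreover,

$$D\chi=J\chi+\psi,\qquad \psi_j=\sum_{u\in U_j}\gamma_u\,\partial_{b_u}f_j-\pi_j+t\sum_k\pi_k\,\partial_kf_j . \tag{11}$$

The series $\psi_j$ and $J_{jk}$ involve only $t$ and the $E_v$ with $v\in U_j^1$. They vanish when those $E_v$ do. By Lemma 2, some $\psi_j$ is non-zero.

Take a shortest path $j_s\to\dots\to j_0$ from $\{j:\psi_j\ne0\}$ to $O$. Let $\rho_i$ set to zero all variables $E_v$ outside the subnetworks $j_i,\dots,j_s$. Equation (11) is preserved by $\rho_i$, with $D$ replaced by its restriction. For $k\notin\{j_i,\dots,j_s\}$ it gives $D\rho_i\chi_k=0$, and hence $\rho_i\chi_k=0$.

Since $\psi_{j_s}\neq0$, we obtain $\rho_s\chi_{j_s}\ne0$. For $i<s$, minimality of the path gives $\psi_{j_i}=0$, and $J_{j_ij_l}=0$ for $l>i+1$. Therefore

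$$(D-J_{j_ij_i})\,\rho_i\chi_{j_i}=J_{j_ij_{i+1}}\;\rho_i\chi_{j_{i+1}} .$$

If $\rho_{i+1}\chi_{j_{i+1}}\neq0$, the right side is non-zero, and so $\rho_i\chi_{j_i}\ne0$. By downward induction $\chi_{j_0}\ne0$, which contradicts $j_0\in O$. ∎

*Proof of Theorem 2.* Shift time so that the interval contains zero. Since the trajectory is identifying, Lemma 2 shows that $\mathbf x$ and the $E_u$ remain algebraically independent along it. So Lemma 4 applies, and we regard $K$ as a subfield of $\mathcal P$.

**Part (a).** Suppose that $\xi=\sum_kp_k\xi_k$, with $p_k\in\mathcal P$, annihilates every $y_i$. Each $D^nf_o=D^{n+1}x_o$ is an elementary function of $\mathbf y$, so $\xi$ annihilates $K_O$ by (4). By Lemma 6 it annihilates $K$.

Then $w_v\cdot p=\xi E_v/E_v=0$ for all $v\in U^1$, so $p=0$. The matrix $(\xi_ky_i)$ thus has rank $d$, and $d'\ge d$.

**Part (b).** Use primes for the units of $\mathbf g$, evaluated along $\mathbf y$. The field $K'=\mathbb C(E')$ is stable under $D$ and contains the entries of $\dot{\mathbf y}$. It therefore contains $K_O$, and $K\subseteq\overline{K'}$.

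Let $\mathcal Z$ and $\mathcal Z'$ be the $\mathbb Q$-spans, modulo constants, of the two families of pre-activations. Define $n'$ and $n$ by $n'=\dim\mathcal Z'$ and $n'+n=\dim(\mathcal Z+\mathcal Z')$. Also put

$$X=\{\ell\in\mathbb R^d:\ell\cdot\mathbf x\in\overline{K'(\mathbf y)}\},\qquad s=d-\dim X .$$

All pre-activations of both systems, and their exponentials, are algebraic over $K'(\mathbf x,\mathbf y)$. This field has transcendence degree at most $n'+d+s$. Apply Fact 1, with the derivations $D,\xi_1,\dots,\xi_d$, to a basis of $\mathcal Z+\mathcal Z'$ chosen among the pre-activations. The rank is at least $d$, so $n'+n+d\le n'+d+s$. Thus $n\le s$.

If a rational combination $\sum_vm_vz_v$ of first-layer pre-activations lies in $\mathcal Z'$, then $\sum_vm_vw_v\in X$. The images of the $w_v$ in $\mathbb R^d/X$ therefore have $\mathbb Q$-rank at most $n\le s$. They also span this $s$-dimensional space.

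Suppose that $s>0$. Choose $s$ of these images that form a basis. All the others are rational combinations of them. A vector of the dual basis then gives $\zeta\in\mathbb R^d\setminus\{0\}$ with $w_v\cdot\zeta\in\mathbb Q$ for all $v\in U^1$.

Choose one first-layer unit $u(j)$ for each node. By (2), the entries of $\zeta$ lie in the field generated by the $w_{u(j)}$. Take $j$ with $\zeta_j\ne0$, and a second unit $v\in U_j^1$. The relation $w_v\cdot\zeta\in\mathbb Q$ contradicts Assumption 1.

Hence $s=n=0$ and $\mathcal Z\subseteq\mathcal Z'$. Since $\dim\mathcal Z=N$, the system $\mathbf g$ has at least $N$ units.

**Part (c).** With exactly $N$ units we have $z=Pz'+p$, for some $P\in GL_N(\mathbb Q)$ and $p\in\mathbb R^N$. The $E'_u$ are algebraically independent, because $K\subseteq\overline{K'}$.

The chain rule gives autonomous equations $\dot z=\Phi(z)$ and $\dot z'=\Phi'(z')$. Their right sides are polynomials in the sigmoids of the coordinates. Along the trajectory,

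$$\Phi(Pz'+p)=P\,\Phi'(z') .$$

For a suitable integer $l$, both sides are rational in the algebraically independent functions $e^{z_u'/l}$. The identity therefore holds between meromorphic maps on $\mathbb C^N$.

Every $\sigma(z_u)$ occurs in $\Phi$. A last-layer unit of subnetwork $j$ occurs in $\dot z_v=w_v\cdot\mathbf f$ for $v\in U_j^1$. Any other unit $u$ occurs in the equations of the next layer, through the term $h_u(1-h_u)\dot z_u$. So the polar set of $\Phi$ is

$$\bigcup_{u\in U}\{z_u\in i\pi(2\mathbb Z+1)\}.$$

The polar set of $\Phi'$ is a union of at most $N$ families of the same form. Matching the hyperplanes gives a bijection $u\mapsto u'$ for which $z_u$ is a real affine function of $z'_{u'}$. That function maps $i\pi(2\mathbb Z+1)$ onto itself. Hence $z_u=\pm z'_{u'}$, and $K=K'$.

The higher-layer pre-activations of $\mathbf g$ lie in $K'$, whereas the first-layer pre-activations of $\mathbf f$ do not lie in $K$. So each $z_v$, $v\in U^1$, is affine in $\mathbf y$. Since the $w_v$ span $\mathbb R^d$, we obtain $\mathbf x=A\mathbf y+q$.

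The matrix $A$ is invertible, because an identifying trajectory lies in no hyperplane. The elementary field $x\mapsto A\mathbf g(A^{-1}(x-q))$ agrees with $\mathbf f$ on the trajectory, and therefore everywhere.

The $f_j$ are algebraically independent, so no $g_i$ is constant. Choose a unit that has a non-zero coefficient in the output $g_i$. It appears in no other output of $\mathbf g$, so it appears in every $f_j$ with $A_{ji}\ne0$. But each unit appears in at most one $f_j$. Thus column $i$ of $A$ has exactly one non-zero entry.

The graphs are therefore isomorphic. Finally, $\mathbf y$ lies in no hyperplane, so an identity $x_o=y_i$ forces the isomorphism to match $o$ with $i$. ∎

### B.6 Proof of Theorem 3

The solution $\mathbf x_\theta(t)$ exists for all parameters and times, and it is jointly analytic. Put $\Delta_\theta=\mathbf x_\theta-\mathbf x$ and $\mathcal R(\theta)=\int\|\Delta_\theta\|^2d\mu$. Subtract from $\mathcal R_n$ the quantity $\frac1n\sum_i\|\mathbf e_i+\mathbf r_i\|^2$, which does not affect the minimizers. Then

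$$\mathcal R_n-\mathcal R=\Big(\frac1n\sum_i\|\Delta_\theta(t_i)\|^2-\mathcal R\Big)-\frac2n\sum_i\mathbf e_i\cdot\Delta_\theta(t_i)-\frac2n\sum_i\mathbf r_i\cdot\Delta_\theta(t_i).$$

The first two terms, and each of their $\theta$-derivatives, have second moment $O((1+s_n)/n)$ uniformly on $\Theta$. The last term has $C^1$ norm $O_P(\varrho_n)$. The Sobolev embedding on the cube therefore gives

$$\|\mathcal R_n-\mathcal R\|_{C^1(\Theta)}=O_P(\epsilon_n). \tag{12}$$

**The population minimizers.** Let $\Theta^\star=\{\theta\in\Theta:\mathcal R(\theta)=0\}$. For $\theta\in\Theta^\star$, the analytic function $\Delta_\theta$ vanishes on the infinite compact support of $\mu$, and hence identically. The trajectory is identifying, so $\mathbf f_\theta=\mathbf f$.

For each edge $k\to j$, the norm $N_{jk}$ is thus positive on $\Theta^\star$. By compactness it is bounded away from zero there.

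Let $\Pi$ set to zero the first-layer groups that correspond to non-edges. This has the same effect as setting those inputs to zero. Hence $\Pi\Theta^\star\subseteq\Theta^\star$.

**The group lasso.** Comparing $\hat\theta$ with a point of $\Theta^\star$ and using (12) gives $\mathcal R(\hat\theta)=O_P(\epsilon_n^{1/2})$. By Fact 4, a nearest point $\theta^\star\in\Theta^\star$ satisfies $\|\hat\theta-\theta^\star\|=O_P(\epsilon_n^{1/(2\nu)})$.

Now compare $\hat\theta$ with $\Pi\theta^\star$. Since $\mathcal R\ge0$ and $\mathcal R(\Pi\theta^\star)=0$, we obtain

$$\sum_{\text{non-edges}}N_{jk}(\hat\theta)\le\frac{O_P(\epsilon_n)}{\lambda_{\rm GL}}+\sum_{\text{edges}}\big|N_{jk}(\theta^\star)-N_{jk}(\hat\theta)\big|=O_P(\epsilon_n^{\,\omega})$$

for some $\omega>0$. The adaptive weights $\lambda_{\rm AGL}N_{jk}(\hat\theta)^{-\gamma}$ therefore tend in probability to infinity on non-edges, and to zero on edges.

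**The adaptive group lasso.** By (12), the Lipschitz constant of $\mathcal R_n$ is $O_P(1)$. With probability tending to one, every non-edge weight exceeds it. On that event, $\Pi\tilde\theta$ has a strictly smaller objective than $\tilde\theta$ unless the two are equal. So no false edge is selected.

Comparing $\tilde\theta$ with $\Pi\theta^\star$ gives $\mathcal R(\tilde\theta)\to0$ in probability. By Fact 4, $\operatorname{dist}(\tilde\theta,\Theta^\star)\to0$ in probability. Every true edge is therefore selected with probability tending to one. The convergence of $\mathbf f_{\tilde\theta}$ follows from the uniform continuity of $(\theta,x)\mapsto\mathbf f_\theta(x)$ on compact sets. ∎
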